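# A Short Proof of the Data-Noising Guarantee for Generative Behavior Cloning

Claude

*Autonomous unpublished manuscript*

## Abstract

Block, Jadbabaie, Pfrommer, Simchowitz and Tedrake reduced imitation of an arbitrary expert to conditional generative modeling. Their learner generates locally stabilizing controllers and adds Gaussian noise to its observations, both in training and in execution. Their proof couples the learner to "replica" and "teleporting" trajectories over the whole horizon. We prove the same theorem with no auxiliary trajectories, by following one number: the total variation distance between the noised observations of the expert and of the learner. Two short lemmas show that this number grows additively from one chunk to the next. The only outside tools are Strassen's theorem and two textbook Gaussian estimates.

## 1 Introduction

Generative behavior cloning fits a conditional sampler, often a diffusion model [6], to demonstrations and then runs it as a policy. The sampler is trained on states that the expert visits, but it is used on states produced by its own earlier choices, so its errors can compound [10].

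Block et al. [2] showed how to prevent this even for multimodal, non-Markovian experts. Their main theorem [2, Theorem 2] bounds the imitation error by the sum of the sampler's errors on the noised training distribution, plus a small term linear in the horizon. The proof passes through an abstract "composite MDP". It builds three trajectories and two interpolating action sequences, glues four couplings at every step, and verifies a stability property of entire perturbed trajectories. This leaves a natural question.

> *The guarantee concerns one time step at a time. Can it be proved without keeping two trajectories coupled across the horizon?*

### 1.1 Contributions

We show that it can.

**Theorem (informal; due to [2]).** *Suppose a learner generates stabilizing controllers from noised observations over $H$ chunks. At each time, its state and input can be coupled with the expert's so that*
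$$\mathbb P[\text{they differ by more than }\epsilon]\le \widetilde O(H\epsilon)+\epsilon^{-2}\sum_{h=1}^H\mathbb E\big[\text{Wasserstein error of the sampler in chunk }h\big].$$

1. **A short proof.** Section 4 contains the complete proof of the formal statement, Theorem 2. It uses no replica policy, Markovian surrogate for the expert, gluing lemma or measurable selection of couplings.
2. **No loss of strength.** The dependence on horizon, dimension, observation length and accuracy is at least as good as in [2]. We do not need the expert's states and inputs to be bounded.
3. **The companion reductions.** The appendices use the same tools to prove the noiseless guarantee [2, Theorem 1] and the composite-MDP guarantee [2, Theorem 4]. Theorem 2 depends on neither.

### 1.2 Key Ideas

**Compare noised observations.** The state distributions of the expert and the learner may be mutually singular. After noising, however, their observations stay close in total variation. The sampler sees only noised observations, so this is enough to transfer its training error to execution.

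**Equal noised observations force nearby states.** If $x+\sigma g=\hat x+\sigma\hat g$ with $g,\hat g$ standard Gaussian, then $\|x-\hat x\|\le\sigma(\|g\|+\|\hat g\|)$. This holds whatever happened earlier. We therefore carry no state error from chunk to chunk, and can discard each coupling after one use. Stability then shrinks the gap far below $\sigma$ within one chunk, and the next round of noise hides what is left.

### 1.3 Related Work

**Imitation learning.** The setting, the theorems and the proposal to add noise at execution time are all due to [2]. Their replica concentration lemma bounds the distance between two posterior samples through a common noised observation. We apply that triangle inequality directly to the expert and the learner. Our Lemma 4.1 is the tracking induction of Pfrommer et al. [9, Proposition 3.1], also used in [2], restricted to one chunk.

The closest later work is by Cao and Xie [4], who study quantized actions. Their main bounds assume a form of total variation continuity and use a stepwise coupling of trajectories. Other recent work gives lower bounds for continuous actions [12] and analyzes action chunking and exploratory data collection [14]. We know of no other proof of the noising theorem.

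**Smoothing.** Gaussian noise turns a small displacement into a small total variation distance. This is used for observations in [2] and for actions in [8]. Converting displacement into divergence step by step is also central to privacy amplification by iteration [7] and to the analysis of predictor–corrector samplers [5]. One-step recursions between marginals are standard in Markov chain perturbation theory [11].

**Approximate couplings.** Building a coupling by checking Strassen's condition on sets [13] is a familiar device in differential privacy [1]. Lemma 4.2 is an instance of it.

### 1.4 Organization

Section 2 gives the setting, Section 3 states the results, and Section 4 proves the main theorem. Appendices A and B prove the companion reductions. Appendix C compares our conventions with the printed statements of [2].

## 2 Setting

**Notation and Preliminaries.** Norms are Euclidean for vectors and operator norms for matrices. All maps and kernels are Borel. For random variables, $\mathsf{TV}(X,Y)$ is the total variation distance between their laws. We use two classical facts.

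**Fact 2.1** (Strassen [13, Theorem 11]). *Let $Z,\hat Z$ take values in Polish spaces, let $\mathcal R$ be a nonempty closed subset of the product, and let $b\ge0$. For compact $B$, let $\mathcal R(B)$ be the closed set $\{\hat z:(z,\hat z)\in\mathcal R\text{ for some }z\in B\}$. If*
$$\mathbb P[Z\in B]\le\mathbb P[\hat Z\in\mathcal R(B)]+b\quad\text{for all compact }B,$$
*then some coupling satisfies $\mathbb P[(Z,\hat Z)\notin\mathcal R]\le b$.*

By inner regularity, testing on compact sets is equivalent to the usual testing on closed or open sets.

**Fact 2.2** (Gaussian concentration [3, Theorem 5.6] and Pinsker's inequality). *For $g\sim\mathcal N(0,I_d)$ and $t\ge0$,*
$$\mathbb P[\|g\|>\sqrt d+t]\le e^{-t^2/2},\qquad \mathsf{TV}\big(\mathcal N(o,\sigma^2I),\mathcal N(o',\sigma^2I)\big)\le\frac{\|o-o'\|}{2\sigma}.$$

**Dynamics and Demonstrations.** The system is $x_{t+1}=f(x_t,u_t)$, with $x_t\in\mathbb R^{d_x}$ and $u_t\in\mathbb R^{d_u}$. The *expert* is a random trajectory $(x_{1:T+1},u_{1:T})$ of this system, with arbitrary law.

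**Chunking Policies and Indices.** Fix a chunk length $\tau$ and an observation length $1\le m\le\tau$. These are $\tau_{\rm chunk}$ and $\tau_{\rm obs}$ in [2]. Let $T=H\tau$ and $t_h=(h-1)\tau+1$. *Chunk $h$* consists of $x_{t_h:t_{h+1}}$ and $u_{t_h:t_{h+1}-1}$. The *observation* available at its start is
$$o_h=(x_{t_h-m+1:t_h},\,u_{t_h-m+1:t_h-1}),$$
where $o_1$ is $x_1$ padded with zeros. Thus $o_h$ has $2m-1$ blocks, one of which is $x_{t_h}$, and $o_{h+1}$ is the tail end of chunk $h$.

A *primitive controller* is a triple $(\bar u,\bar x,\bar K)$, acting as $x\mapsto\bar u+\bar K(x-\bar x)$. A *composite action* is a sequence of $\tau$ primitive controllers. A *chunking policy* $\pi=(\pi_h)$ is a sequence of kernels from observations to composite actions. A learner running $\pi$ starts from $\hat x_1$ distributed as $x_1$. At time $t_h$ it draws $\hat a_h\sim\pi_h(\hat o_h)$ and executes these controllers in order. Hats always mark the learner's variables.

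**Notions of Distance.** For composite actions $a,a'$ and laws $P,Q$ of composite actions, set
$$d_{\max}(a,a')=\max_k\big(\|\bar u_k-\bar u_k'\|+\|\bar x_k-\bar x_k'\|+\|\bar K_k-\bar K_k'\|\big),\qquad \Delta_\delta(P,Q)=\inf_\mu\mathbb P_\mu[d_{\max}(a,a')>\delta],$$
where $\mu$ ranges over couplings of $P$ and $Q$. The cost is lower semicontinuous, so $\Delta_\delta$ is weakly lower semicontinuous and hence Borel. By Markov's inequality, $\Delta_\delta\le\mathcal W_1/\delta$, where $\mathcal W_1$ is the Wasserstein distance for $d_{\max}$. For observations or chunks, $d_{\rm traj}$ is the largest distance between corresponding blocks.

**Desideratum.** The *marginal imitation loss* is
$$\mathcal L_{{\rm marg},\epsilon}(\pi)=\max_{t\le T}\ \inf_\mu\ \mathbb P_\mu\big[\max\{\|x_{t+1}-\hat x_{t+1}\|,\|u_t-\hat u_t\|\}>\epsilon\big],$$
where $\mu$ ranges over couplings of the expert and learner trajectories.

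**Remark 2.1.** This is the loss that the proofs in [2] bound. The definition printed there also asks that $x_1=\hat x_1$ under $\mu$. That clause has to be dropped, because the theorem is false with it (Appendix C).

## 3 Stabilization reduces imitation to conditional sampling

### 3.1 Incremental Stability and the Synthesis Oracle

A *synthesis oracle* attaches to the expert trajectory the controllers $(u_t,x_t,K_t)$, that is, $\kappa_t(x)=u_t+K_t(x-x_t)$. The expert's composite action is $a_h=\kappa_{t_h:t_{h+1}-1}$. The following is the part of [2, Assumption 3.1] that we need.

**Assumption 3.1.** There are constants $\bar c_\beta,\bar c_\gamma,R_K\ge1$, $c_\xi,c_\gamma>0$ and $L\in(0,1]$ such that the following holds almost surely. All gains satisfy $\|K_t\|\le R_K$. For every $h$, every sequence $x'_{t+1}=f(x'_t,\kappa_t(x'_t)+v_t)$ with $\|x'_{t_h}-x_{t_h}\|\le c_\xi$ and $\|v_t\|\le c_\gamma$ satisfies
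$$\|x'_{t_h+k}-x_{t_h+k}\|\le\bar c_\beta e^{-L(k-1)}\|x'_{t_h}-x_{t_h}\|+\bar c_\gamma\max_{0\le j<k}\|v_{t_h+j}\|,\qquad0\le k\le\tau .$$

**Definition 3.1** (Problem constants). Put $R=1+R_K$ and $M=\max\{\bar c_\beta,\bar c_\gamma,1/c_\xi,1/c_\gamma\}$, and fix any $C\ge7R^2M$.

### 3.2 A guarantee under total variation continuity

Let $\pi^\star_h(o)$ be the conditional law of $a_h$ given $o_h=o$. If the learned policy is continuous in total variation, no noise is needed.

**Theorem 1** (cf. [2, Theorem 1]). *Suppose Assumption 3.1 holds, $0\le\epsilon\le1$ and $\tau\ge L^{-1}\log(2e\bar c_\beta)$. Suppose that $\mathsf{TV}(\hat\pi_h(o),\hat\pi_h(o'))\le\gamma(d_{\rm traj}(o,o'))$ for all $h,o,o'$, with $\gamma$ nondecreasing. Then*
$$\mathcal L_{{\rm marg},\epsilon}(\hat\pi)\le H\gamma(\epsilon)+\sum_{h=1}^H\mathbb E\,\Delta_{\epsilon/(2C^2)}\big(\pi^\star_h(o_h),\hat\pi_h(o_h)\big).$$

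The proof is in Appendix A.

### 3.3 The general guarantee via data noising

**Definition 3.2.** Fix $\sigma>0$. The expert's *noised observation* is $y_h=o_h+\sigma g_h$, with $g_h$ an independent standard Gaussian. The *deconvolution policy* $\pi^\star_{{\rm dec},h}(y)$ is the conditional law of $a_h$ given $y_h=y$. For a chunking policy $\hat\pi$, the *smoothed policy* $\hat\pi_\sigma$ forms $\hat y_h=\hat o_h+\sigma\hat g_h$ with fresh noise and draws $\hat a_h\sim\hat\pi_h(\hat y_h)$. The *sampling error* of $\hat\pi$ is
$$\mathrm{err}_h(\delta)=\mathbb E\,\Delta_\delta\big(\pi^\star_{{\rm dec},h}(y_h),\hat\pi_h(y_h)\big).$$

**Theorem 2** (Main theorem; [2, Theorem 2]). *Suppose Assumption 3.1 holds. Let $0<\epsilon\le1/(2C)$, $c_1>0$ and $\omega\ge\sqrt{d_x}+\sqrt{2\log(1/\epsilon)}$. Suppose that*
$$\sigma=\frac{\epsilon}{2C\omega},\qquad \tau-m\ge\frac1L\log\frac{c_1}\epsilon .$$
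*Then every chunking policy $\hat\pi$ satisfies, with $C'=3C^2+C/c_1$,*
$$
\begin{aligned}
\mathcal L_{{\rm marg},\epsilon}(\hat\pi_\sigma)&\le C'\epsilon H\sqrt m\,\omega+\sum_{h=1}^H\mathrm{err}_h(\epsilon^2)\\
&\le C'\epsilon H\sqrt m\,\omega+\frac1{\epsilon^2}\sum_{h=1}^H\mathbb E\,\mathcal W_1\big(\pi^\star_{{\rm dec},h}(y_h),\hat\pi_h(y_h)\big).
\end{aligned}
$$

The statement in [2] is the case $\omega=\sqrt{d_x}+\log(1/\epsilon)$. This choice is allowed because $\log(1/\epsilon)\ge\log14>2$.

## 4 Analysis

The first lemma is deterministic and concerns one chunk. The second is probabilistic and does not involve the dynamics. Together they give a recursion, from which Theorem 2 follows by a choice of parameters.

### 4.1 Tracking one chunk

**Lemma 4.1.** *Fix an expert trajectory with the properties in Assumption 3.1, and let $0\le r,\delta\le1/C$. Suppose the learner executes $\hat a_h$ from $\hat x_{t_h}$, where*
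$$\|\hat x_{t_h}-x_{t_h}\|\le2r,\qquad d_{\max}(a_h,\hat a_h)\le\delta .$$
*Then throughout chunk $h$, the two states at time $t_h+k$ differ by at most $C(e^{-Lk}r+\delta)$, and so do the two inputs.*

*Proof.* Shift time so that $t_h=0$, and let $(\bar u_k,\bar x_k,\bar K_k)$ be the controllers in $\hat a_h$. The learner's input is $\hat u_k=\kappa_k(\hat x_k)+v_k$, where
$$v_k=(\bar u_k-u_k)+\bar K_k(x_k-\bar x_k)+(\bar K_k-K_k)(\hat x_k-x_k).$$
Since $\|\bar K_k\|\le R_K+\delta\le R$, we have $\|v_k\|\le R\delta$ whenever $\|\hat x_k-x_k\|\le1$.

Suppose inductively that $\|v_j\|\le R\delta$ for all $j<k$. As $2r\le c_\xi$ and $R\delta\le c_\gamma$, Assumption 3.1, applied with the later perturbations set to zero, gives
$$\|\hat x_k-x_k\|\le2\bar c_\beta e^{-L(k-1)}r+\bar c_\gamma R\delta\le6Me^{-Lk}r+MR\delta\le1. \tag{4.1}$$
Hence $\|v_k\|\le R\delta$ as well, and (4.1) holds for all $k\le\tau$. Finally,
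$$\|\hat u_k-u_k\|\le R_K\|\hat x_k-x_k\|+\|v_k\|\le6MRe^{-Lk}r+MR^2\delta.\qquad\blacksquare$$

### 4.2 Matching one decision

**Lemma 4.2.** *Let $Z=(Y,A,V)$ and $\hat Z=(\hat Y,\hat A,\hat V)$. Suppose $A$ has conditional law $\pi(Y)$ given $Y$, and $\hat A$ has conditional law $\hat\pi(\hat Y)$ given $\hat Y$. Nothing is assumed about $V$ and $\hat V$. Then some coupling of $Z$ and $\hat Z$ satisfies*
$$\mathbb P\big[Y\ne\hat Y\text{ or }d_{\max}(A,\hat A)>\delta\big]\le\mathsf{TV}(Y,\hat Y)+D,\qquad D:=\mathbb E\,\Delta_\delta(\pi(Y),\hat\pi(Y)).$$

*Proof.* We check Fact 2.1 for the closed relation $\mathcal R=\{y=\hat y,\ d_{\max}(a,\hat a)\le\delta\}$. Given a compact set $B$, let $B_y=\{a:(y,a,v)\in B\text{ for some }v\}$, and let $B_y^\delta$ be its closed $\delta$-neighborhood. Then $\mathcal R(B)=\{(y,a,v):a\in B_y^\delta\}$.

Put $\phi(y)=\hat\pi(B_y^\delta\mid y)\in[0,1]$. If $a\in B_y$, then either $\hat a\in B^\delta_y$ or $d_{\max}(a,\hat a)>\delta$. Therefore $\pi(B_y\mid y)\le\phi(y)+\Delta_\delta(\pi(y),\hat\pi(y))$, and
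$$\mathbb P[Z\in B]\le\mathbb E\,\pi(B_Y\mid Y)\le\mathbb E\,\phi(Y)+D\le\mathbb E\,\phi(\hat Y)+\mathsf{TV}(Y,\hat Y)+D .$$
Since $\mathbb E\,\phi(\hat Y)=\mathbb P[\hat Z\in\mathcal R(B)]$, the condition holds. $\blacksquare$

### 4.3 The recursion

**Proposition 4.3.** *Suppose Assumption 3.1 holds and the learner runs $\hat\pi_\sigma$, for any $\sigma>0$. For $0\le r,\delta\le1/C$, put*
$$p=\mathbb P_{g\sim\mathcal N(0,I_{d_x})}[\sigma\|g\|>r],\qquad \eta=\frac{C\sqrt m}{\sigma}\big(e^{-L(\tau-m)}r+\delta\big).$$
*For each $h\le H$, there is a coupling of the expert and learner trajectories under which the conclusion of Lemma 4.1 holds on chunk $h$, except with probability at most $\sum_{j\le h}(\mathrm{err}_j(\delta)+2p+\eta)$.*

*Proof.* Let $e_h=\mathsf{TV}(y_h,\hat y_h)$. The initial states have the same law, so $e_1=0$.

Fix $h$. Apply Lemma 4.2 to $(y_h,a_h,V)$ and $(\hat y_h,\hat a_h,\hat V)$, where $V$ and $\hat V$ are the two trajectories. Under the resulting coupling, let $G$ be the event that

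- $y_h=\hat y_h$ and $d_{\max}(a_h,\hat a_h)\le\delta$, and
- the noises added to the blocks $x_{t_h}$ and $\hat x_{t_h}$ both have norm at most $r$.

Each of these noises has law $\mathcal N(0,\sigma^2I_{d_x})$ under any coupling, so
$$\mathbb P[G^c]\le e_h+\mathrm{err}_h(\delta)+2p. \tag{4.2}$$

On $G$, the states $x_{t_h}$ and $\hat x_{t_h}$ lie within $r$ of the same point, so Lemma 4.1 applies. The $2m-1$ blocks of $o_{h+1}$ occur at times $t_h+k$ with $k>\tau-m$. Hence, on $G$,
$$\|o_{h+1}-\hat o_{h+1}\|\le\sqrt{2m-1}\;C\big(e^{-L(\tau-m)}r+\delta\big)\le2\sigma\eta .$$

The laws of $y_{h+1}$ and $\hat y_{h+1}$ are the mixtures $\mathbb E\,\mathcal N(o_{h+1},\sigma^2I)$ and $\mathbb E\,\mathcal N(\hat o_{h+1},\sigma^2I)$. Both expectations may be taken under our coupling. Convexity of total variation and Fact 2.2 give
$$e_{h+1}\le\mathbb P[G^c]+\eta\le e_h+\mathrm{err}_h(\delta)+2p+\eta. \tag{4.3}$$
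The numbers $e_h$ do not depend on the couplings. We may therefore sum (4.3) over the earlier chunks and substitute into (4.2). $\blacksquare$

### 4.4 Proof of Theorem 2

Take $r=\epsilon/(2C)=\sigma\omega$ and $\delta=\epsilon^2$. Both are at most $1/C$, and $C(r+\delta)\le\epsilon$. Fact 2.2 gives $p\le\epsilon$. Since $e^{-L(\tau-m)}\le\epsilon/c_1$ and $\delta/\sigma=2C\epsilon\omega$,
$$2p+\eta\le2\epsilon+(C/c_1+2C^2)\,\epsilon\sqrt m\,\omega\le C'\epsilon\sqrt m\,\omega .$$
Every pair $(u_t,x_{t+1})$ lies in a single chunk, so Proposition 4.3 gives the first inequality. The second follows from $\Delta_\delta\le\mathcal W_1/\delta$. $\blacksquare$

**Remark 4.1.** Proposition 4.3 leaves $\sigma$, $r$ and $\delta$ free, and it matches the final state to the finer tolerance $C(e^{-L\tau}r+\delta)$. Up to constants, these are the refinements of Theorem 2 in [2, Appendix G].

## 5 Discussion

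The noise does two jobs in the proof. At the end of a chunk, it turns a small tracking error into a small total variation distance. At the start of the next, its small size turns agreement of observations back into closeness of states. Only the number $e_h$ passes between chunks, which is why the expert's memory never needs attention.

Block et al. also apply Theorem 2 to diffusion models [2, Theorem 3], by inserting a separate statistical bound on the errors $\mathrm{err}_h$. We have not reproved that bound or their extension to non-affine controllers. Our error terms are the same as theirs, so any guarantee for the sampler can be inserted unchanged.

## A Analysis Without Noise

Appendices A and B are not needed for Theorem 2. Both use a conditional form of Lemma 4.2.

**Lemma A.1.** *Given a random variable $Y$ and kernels $\pi,\hat\pi$, one can adjoin $A\sim\pi(Y)$ and $\hat A\sim\hat\pi(Y)$ so that, almost surely,*
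$$\mathbb P[d_{\max}(A,\hat A)>\delta\mid Y]=\Delta_\delta(\pi(Y),\hat\pi(Y)).$$

*Proof.* Apply Lemma 4.2 with $\hat Y$ distributed as $Y$, and keep the part of the coupling that lies in $\mathcal R$. The leftover measures of $(Y,A)$ and $(\hat Y,\hat A)$ have the same first marginal. Join them with a common first coordinate and conditionally independent actions.

Now $Y=\hat Y$ always, and $\mathbb P[d_{\max}(A,\hat A)>\delta]\le\mathbb E\,\Delta_\delta$. By the definition of $\Delta_\delta$, the conditional probability is at least $\Delta_\delta$ almost surely. So equality holds. $\blacksquare$

**Proof of Theorem 1.** We follow the outline of [2, Appendix D]. Put $r=\epsilon/(2C)$ and $\delta=r/C$. Call two observations, or two chunks, *close* if they are within $\epsilon$ in $d_{\rm traj}$ and their last states are within $2r$. Start with $o_1=\hat o_1$.

Given a coupling of $o_h$ and $\hat o_h$, use Lemma A.1 with $Y=(o_h,\hat o_h)$ to adjoin $a_h\sim\pi^\star_h(o_h)$ and $\hat a_h\sim\hat\pi_h(\hat o_h)$. An observation and an action determine the chunk that follows. So this couples the two copies of chunk $h$, and hence $o_{h+1}$ and $\hat o_{h+1}$.

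Fact 2.1 gives $\Delta_\delta(P,Q')\le\Delta_\delta(P,Q)+\mathsf{TV}(Q,Q')$. Thus the probability that the observations are close but $d_{\max}(a_h,\hat a_h)>\delta$ is at most
$$\gamma(\epsilon)+\mathbb E\,\Delta_\delta\big(\pi^\star_h(o_h),\hat\pi_h(o_h)\big).$$

Suppose the observations are close and $d_{\max}(a_h,\hat a_h)\le\delta$. By Lemma 4.1 the chunks are within $C(r+\delta)\le\epsilon$. The condition on $\tau$ gives $\bar c_\beta e^{-L(\tau-1)}\le1/2$, so by (4.1) their last states are within $r+\bar c_\gamma R\delta\le2r$. The chunks and the next observations are therefore close. Summing the failure probabilities over $h$ completes the proof. $\blacksquare$

## B Imitation in the Composite MDP

The abstract guarantee [2, Theorem 4] compares the learner's whole trajectory with that of the replica policy. Here we keep the replica and teleporting trajectories of [2], but need no interpolating actions.

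Let states and actions lie in Polish spaces, with dynamics $s_{h+1}=F_h(s_h,a_h)$. Let $d_S,d_{\rm tvc},d_{\rm ips}$ be Borel pseudometrics on states. Let $d_A\ge0$ be a lower semicontinuous cost on pairs of actions, and define $\Delta_\epsilon$ using $d_A$. Lemmas 4.2 and A.1 still hold, since they use only that $\{d_A\le\epsilon\}$ is closed.

Let $(s_h^\star,a_h^\star)$ follow a Markov policy $\pi^\star$. Let $W$ be a kernel on states with $\mathsf{TV}(W(s),W(s'))\le\gamma(d_{\rm tvc}(s,s'))$, where $\gamma$ is nondecreasing. Draw $y_h^\star\sim W(s_h^\star)$, and let $Q_h(y)$ be the law of $s_h^\star$ given $y^\star_h=y$. Set
$$\pi^\star_{{\rm dec},h}=\pi_h^\star\circ Q_h,\qquad\pi^\star_{\rm rep}=\pi^\star_{\rm dec}\circ W,\qquad p_r=\sup_s\mathbb P_{y\sim W(s)}[d_{\rm ips}(s,y)>r].$$

We assume the *input-and-process stability* of [2] at radius $2r$, and write $\gamma_1,\gamma_2$ for the values of its two moduli there. It concerns any kernels $N_h$ that move each state by at most $2r$ in $d_{\rm ips}$. Start from the law of $s_1^\star$, and let $z_h\sim N_h(s_h)$, $a_h\sim\pi_h^\star(z_h)$ and $s_{h+1}=F_h(s_h,a_h)$. Then almost surely, for all $h$:

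- **(a)** Any actions $a'_{1:h}$ applied from $s_1$ lead to a state within $\max_{j\le h}d_A(a_j,a_j')$ of $s_{h+1}$, in both $d_S$ and $d_{\rm tvc}$.
- **(b)** The state $F_h(z_h,a_h)$ is within $\gamma_1$ of $s_{h+1}$ in $d_{\rm tvc}$, and within $\gamma_2$ of it in $d_S$.

**Theorem 3** (cf. [2, Theorem 4]). *Fix $\epsilon>0$ and a policy $\hat\pi$. One can jointly construct a trajectory $(\hat s,\hat a)$ of $\hat\pi\circ W$, a trajectory $(\bar s,\bar a)$ of $\pi^\star_{\rm rep}$ with $\bar s_1=\hat s_1$, and pairs $(a_h,s_{h+1})$ distributed as $(a_h^\star,s^\star_{h+1})$, such that*
$$a_h=\bar a_h,\quad d_A(a_h,\hat a_h)\le\epsilon,\quad d_S(\bar s_{h+1},\hat s_{h+1})\le\epsilon,\quad d_S(s_{h+1},\hat s_{h+1})\le\epsilon+\gamma_2\quad\text{for all }h,$$
*except with probability at most*
$$H\big(2p_r+\gamma(\epsilon)+\gamma(\gamma_1)\big)+\sum_{h=1}^H\mathbb E\,\Delta_\epsilon\big(\pi^\star_{{\rm dec},h}(y_h^\star),\hat\pi_h(y_h^\star)\big).$$

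This bounds both the joint gap to $\pi^\star_{\rm rep}$ and the marginal gap to $\pi^\star$, the latter read as in Remark 2.1.

*Proof.* Start from $s_1=\bar s_1=\hat s_1$. At step $h$, given the past, proceed as follows.

1. Draw $\bar y\sim W(\bar s_h)$. Draw $y\sim W(s_h)$ and $\hat y\sim W(\hat s_h)$, each maximally coupled with $\bar y$.
2. Adjoin $a_h\sim\pi^\star_{{\rm dec},h}(y)$ and $\hat a_h\sim\hat\pi_h(\hat y)$ by Lemma A.1, with $Y$ equal to everything drawn so far. Draw $z_h$ from the law of $s_h^\star$ given $(y_h^\star,a_h^\star)=(y,a_h)$.
3. If $\bar y=y$, put $(\bar z_h,\bar a_h)=(z_h,a_h)$. Otherwise draw $\bar z_h\sim Q_h(\bar y)$ and $\bar a_h\sim\pi_h^\star(\bar z_h)$.
4. Put $s_{h+1}=F_h(z_h,a_h)$, $\bar s_{h+1}=F_h(\bar s_h,\bar a_h)$ and $\hat s_{h+1}=F_h(\hat s_h,\hat a_h)$.

The barred and hatted processes follow the stated policies. By induction $s_h$ is distributed as $s_h^\star$, because $(z_h,y,a_h)$ is then distributed as $(s_h^\star,y_h^\star,a_h^\star)$.

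Call step $h$ *good* if
$$y=\bar y=\hat y,\qquad d_{\rm ips}(\bar s_h,\bar y)\le r,\qquad d_{\rm ips}(z_h,y)\le r,\qquad d_A(a_h,\hat a_h)\le\epsilon .$$
A good step has $d_{\rm ips}(\bar s_h,\bar z_h)\le2r$. Let $N_h(s)$ draw from $Q_h\circ W(s)$, but return $s$ if the draw is farther than $2r$ from $s$. The barred process can be coupled to agree with the $N$-process until the first such draw. So (a) and (b) hold for it through step $h$, almost surely on the event that steps $1,\dots,h$ are good.

On that event, (a) and (b) give the claimed bounds at step $h$. They also give $d_{\rm tvc}(\bar s_{h+1},\hat s_{h+1})\le\epsilon$ and $d_{\rm tvc}(\bar s_{h+1},s_{h+1})\le\gamma_1$. By a union bound, step $h$ is the first bad step with probability at most
$$\gamma(\epsilon)+\gamma(\gamma_1)+2p_r+\mathbb E\,\Delta_\epsilon\big(\pi^\star_{{\rm dec},h}(y_h^\star),\hat\pi_h(y_h^\star)\big).$$
Summing over $h$ completes the proof. $\blacksquare$

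## C Comparison with the Printed Statements

**Initial states.** The following example shows that the couplings in $\mathcal L_{\rm marg}$ cannot be required to satisfy $x_1=\hat x_1$. Take $d_x=d_u=H=m=1$ and $f(x,u)=u$. Let $x_1=\pm\sigma/2$ with equal probability, $u_t=\operatorname{sign}(x_1)$ and $K_t=0$. Assumption 3.1 holds for every $\tau$, with all constants equal to $1$. Take $\hat\pi=\pi^\star_{\rm dec}$, so that the sampling error is zero.

The learner's first input is $\pm1$. By Fact 2.2, its conditional laws given the two initial states are within $1/2$ in total variation. Hence $\mathbb P[\hat u_1\ne\operatorname{sign}(\hat x_1)]\ge1/4$. Every coupling with $x_1=\hat x_1$ thus has $|u_1-\hat u_1|=2$ with probability at least $1/4$, whereas the bound of Theorem 2 tends to $0$ with $\epsilon$ when $\omega=1+\log(1/\epsilon)$. The proof in [2] replaces the expert by a process with the same marginals, so it too concerns the unconstrained loss.

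**Stability and chunk length.** In Assumption 3.1, $k$ counts elapsed steps, as in the proofs of [2, Appendix H]. The display in [2, Definition 3.1] has $\tau$ in place of $k$ in the decaying term, which is a stronger requirement. Taking $\bar c_\beta,\bar c_\gamma,R_K\ge1$ is a normalization, since enlarging them preserves the assumption.

The statement of [2, Theorem 2] also has a condition comparing $\tau$ with $c_3=L^{-1}\log(2e\bar c_\beta)$. It is printed as $\tau\le c_3$ and used as $\tau\ge c_3$. Our Theorem 2 needs neither.

**Constants.** The constants hidden in [2, Theorem 2] are polynomials in quantities $c_1,\dots,c_5$ and their inverses. Under our normalization, the values computed in [2, Appendix H] satisfy
$$c_1\ge\max\{\bar c_\gamma,c_\xi R_K\},\qquad c_2\le\min\{1,c_\gamma\},\qquad c_4=c_\xi/2,\qquad c_5\ge\bar c_\beta .$$
So Definition 3.1 allows $C=7(1+c_1/c_4)^2(c_1+c_5+1/c_2+1/c_4)$, and the constants in Theorem 2 have the required form. In Theorem 1, the polynomial $2C^2$ takes the place of $c_1$.
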